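# When the Eigengap Drops Out of Transelliptical Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Liu (2012) proved that transelliptical component analysis (TCA) estimates an $s$-sparse leading eigenvector of a latent $d\times d$ correlation matrix with error of order $s\sqrt{\log d/n}/(\lambda_1-\lambda_2)$. The unit diagonal forces $\lambda_1\le s$. We determine how far their bound can be improved when $\lambda_1\ge\kappa s$ and $\lambda_1-\lambda_2\ge gs$. Here $\kappa\in(0,1)$ is fixed, $g\le\kappa/6$, and $s\le\sqrt d$ is known and exceeds a constant.

Below a sample size of order $g^{-2}\log d$, every estimator has constant worst-case error. Above that order, at a small fixed failure probability, the minimax error has three phases. It is $g^{-1}\sqrt{\log d/n}$ for $\kappa<1/2$, it is $g^{-1}/\sqrt n+\sqrt{\log d/n}$ for $1/2<\kappa<2/3$, and it is $\sqrt{\log d/n}$ for $\kappa>2/3$. The last threshold is the first of an infinite sequence: a list of $\ell$ vectors attains the gap-free rate above $\kappa=(\ell+1)/(2\ell+1)$ and not below it. We obtain matching feature selection thresholds. We also show that TCA is optimal in the two outer phases and can be suboptimal in the middle one.

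## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be independent observations from a transelliptical distribution with latent correlation matrix $\Sigma$. Suppose that the leading eigenvector $\theta$ of $\Sigma$ has $s$ nonzero entries. The TCA estimator $\widetilde\theta$ of [8] maximizes the quadratic form of a Kendall's tau estimate of $\Sigma$ over $s$-sparse unit vectors. By Theorem 4.2 of [8], with probability at least $1-d^{-5/2}$,
$$|\sin\angle(\widetilde\theta,\theta)|\le\frac{6\pi s}{\lambda_1-\lambda_2}\sqrt{\frac{\log d}{n}}.\tag{1.1}$$

Under additional assumptions, later work replaced $s$ in (1.1) by $\sqrt s$ times a factor of order at least $\lambda_1$ [9, 13, 2]. This helps when $\lambda_1$ is small. However, $\lambda_1/s\le1$ is the fraction of the variance of its $s$ standardized variables that the component explains. If this fraction stays away from zero, as it does for a block of variables with a fixed common correlation, the later bounds are weaker than (1.1).

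The usual lower bounds do not settle this case. Those of [17, 3], which serve as transelliptical benchmarks in [18], concern covariance matrices. For $\lambda_1\asymp\lambda_2\asymp s$ their rate exceeds (1.1), so it cannot apply to correlation matrices. Sparse PCA of correlation matrices is also studied in [6]. We know of no earlier work on the transitions described below.

In this paper we assume $\lambda_1\ge\kappa s$ and $\lambda_1-\lambda_2\ge gs$. A procedure may return $\ell\le d^{1/4}$ vectors and is judged by the best of them, so $\ell=1$ is ordinary estimation. Let $\delta$ be the failure probability. Under condition (A) of Section 3.1, and for $n\ge C_0g^{-2}\log d$, the minimax error is as follows, up to constants depending only on $\kappa$.

| Explained fraction | Minimax error |
|---|---|
| $\kappa<\frac12$ | $\frac1g\sqrt{\frac{\log d}{n}}$ |
| $\frac12<\kappa<\frac{\ell+1}{2\ell+1}$ | $\frac1g\sqrt{\frac{\log(1/\delta)}{n}}+\sqrt{\frac{\log d}{n}}$ |
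| $\frac{\ell+1}{2\ell+1}<\kappa<1$ | $\sqrt{\frac{\log d}{n}}$ |

Firstly, at its own confidence level, (1.1) is rate-optimal for $\kappa<2/3$. For $\kappa>2/3$ the entire factor $s/(\lambda_1-\lambda_2)$ can be removed. The eigengap then determines only when estimation becomes possible: as $n$ crosses $g^{-2}\log d$ by a constant factor, the minimax error falls from at least $1/2$ to order $g$.

Secondly, the minimum signal needed for feature selection is the tabulated rate divided by $\sqrt s$. This improves Corollary 4.1 of [8] in every phase.

Thirdly, TCA attains the minimax rate for $\kappa<1/2$ and $\kappa>2/3$. For $\kappa>2/3$, so does a polynomial-time estimator. In between, TCA can lose a factor $(\log d)^{1/4}$, which a combinatorial two-stage estimator avoids. We do not determine the full rates at the critical values of $\kappa$ themselves.

The main tool is Theorem 4.1. For $\kappa>1/2$, it shows that a small cap of the sphere contains at most $\kappa/(2\kappa-1)$ separated sparse approximate leading eigenvectors, whatever the eigengap. This resembles Plotkin's bound for codes [14]. Its uniqueness case is analogous to the coherence condition for sparse representations [5], and list versions of sparse approximation were studied in [1]. Our proof uses the determinantal measure of a subspace [12]. The estimators borrow farthest-point selection [7], debiasing [19, 11], and $\ell_1$ minimization with partly known support [15].

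## 2 Background

We first fix notation. For a matrix $A$, $\|A\|_{\max}$ and $\|A\|_1$ are the maximum and the sum of its absolute entries, and $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. The Euclidean norm is $\|\cdot\|$. Let $\mathcal S$ be the set of unit vectors in $\mathbb R^d$ with at most $s$ nonzero entries. The letters $c,C$ and the relation $\asymp$ involve positive constants depending only on $\kappa$.

For unit vectors put $D(v,w)=|\sin\angle(v,w)|$. This is a metric on lines, and $\min_\pm\|v\pm w\|\le\sqrt2D(v,w)$. For $v,w\in\mathcal S$, the matrix $vv^T-ww^T$ has at most $2s^2$ nonzero entries and Frobenius norm $\sqrt2D(v,w)$. Hence
$$\|vv^T-ww^T\|_1\le2sD(v,w).\tag{2.1}$$

### 2.1 Transelliptical Distributions

A vector $X$ with continuous margins is transelliptical if $(f_1(X_1),\dots,f_d(X_d))$ is centered elliptical for some strictly increasing functions $f_j$, with a scatter matrix $\Sigma\succeq0$ that has unit diagonal. Singular matrices are allowed. In particular, $N(0,\Sigma)$ is transelliptical for every correlation matrix $\Sigma$.

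Write $\lambda=\lambda_1(\Sigma)$ and $\Gamma=I-\Sigma/\lambda$, so that $0\preceq\Gamma\preceq I$ and $\Gamma\theta=0$. Cauchy–Schwarz gives $|(\Sigma w)_j|^2\le\Sigma_{jj}\,w^T\Sigma w$. Therefore
$$\|\Sigma w\|_\infty\le\sqrt\lambda\,\|w\|\qquad\text{for all }w.\tag{2.2}$$
In particular $\|\theta\|_\infty\le\lambda^{-1/2}$, and $\lambda\le s$ if $\theta\in\mathcal S$.

### 2.2 Latent Correlation Matrix Estimation

Let $\widehat R_{jk}=\sin(\frac\pi2\widehat\tau_{jk})$, where $\widehat\tau_{jk}$ is the sample Kendall's tau. Let $\widehat R'$ and $\widehat R''$ be the same statistic on the two halves of the sample. We have $\Sigma_{jk}=\sin(\frac\pi2\mathbb E\widehat\tau_{jk})$ by [8, Theorem 3.1]. For $n\ge4$, Hoeffding's inequality for U-statistics [10] therefore shows that the error $E$ of any of the three matrices satisfies
$$\mathbb P(|E_{jk}|>t)\le2e^{-nt^2/(4\pi^2)}.$$

Set
$$\varepsilon=5\pi\sqrt{\log d/n},\qquad\nu=\sqrt{\log(1/\delta)/n}.$$
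Let $\mathcal E$ be the event that all three errors have $\|E\|_{\max}\le\varepsilon$. For $d\ge3$ and $\delta\ge d^{-5/2}$, a union bound gives $\mathbb P(\mathcal E)\ge1-\delta/2$.

The triangle inequality for the sub-Gaussian norm also gives, for every nonrandom $A$ and $y\ge1$,
$$\mathbb P\big(|\langle A,E\rangle|>C\|A\|_1\sqrt{y/n}\big)\le e^{-y}.\tag{2.3}$$
Finally, by (2.2), each of the three matrices satisfies on $\mathcal E$
$$\|\widehat Rv-\lambda\theta\|_\infty\le\sqrt s\,(\varepsilon+\|v-\theta\|)\qquad\text{for all }v\in\mathcal S.\tag{2.4}$$

## 3 The List TCA

### 3.1 Model

Fix $\kappa\in(0,1)$. The model $\mathcal M_d(s,\kappa,g)$ consists of the transelliptical distributions with
$$\|\theta\|_0=s,\qquad\lambda_1\ge\kappa s,\qquad\lambda_1-\lambda_2\ge gs.$$
Put $\Theta=\mathrm{supp}(\theta)$. Since $\lambda\le s$, every unit vector $v$ satisfies
$$v^T\Gamma v\ge gD(v,\theta)^2.\tag{3.1}$$

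The *radius* of a procedure returning unit vectors $v_1,\dots,v_\ell$ is the infimum of those $r$ for which $\mathbb P(\min_iD(v_i,\theta)\le r)\ge1-\delta$ throughout the model. Let $r_\ell^*$ be the infimum of the radii of all such procedures.

With $C_0$ sufficiently large and $c_0$ sufficiently small in terms of $\kappa$, our conditions are:

- **(A)** $s\ge C_0$, $\ d\ge s^2$, $\ 0<g\le\kappa/6$, and $d^{-5/2}\le\delta\le c_0$.
- **(B)** $n\ge C_0g^{-2}\log d$.

They imply $\nu\le\varepsilon\le\varepsilon/g$. They also let us assume that $\varepsilon/g$ is below any required constant.

### 3.2 Algorithms

The TCA estimator is $\widetilde\theta\in\arg\max_{v\in\mathcal S}v^T\widehat Rv$. Our two further estimators start from the semidefinite program of [4]:
$$\widehat\lambda=\max\{\langle\widehat R',H\rangle-\varepsilon\|H\|_1:H\succeq0,\ \mathrm{Tr}H=1\}.$$
Let $\widehat H$ be a maximizer and put $\widehat\Gamma=I-\widehat R'/\widehat\lambda$. If a step below is infeasible, the output is arbitrary.

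**List TCA**, for $\kappa>1/2$. Put $L=\lfloor\kappa/(2\kappa-1)\rfloor$.

1. Form $\mathcal F=\{v\in\mathcal S:\|\widehat\Gamma v\|_\infty\le20\varepsilon/\sqrt s\}$. Choose any $v_1\in\mathcal F$. For $2\le i\le L$, choose $v_i\in\mathcal F$ to maximize $\min_{k<i}D(v_i,v_k)$.
2. For each $i,k$, let $u_{ik}$ be the normalization of $v_k-\langle v_k,v_i\rangle v_i$, or zero if this vector vanishes. Solve
$$z_{ik}\in\arg\min\Big\{\|z\|_1:\langle z,v_i\rangle=0,\ \|\widehat\Gamma z-u_{ik}\|_\infty\le\tfrac1{6\sqrt s}\Big\}.$$
3. Put $t_{ik}=z_{ik}^T\widehat R''v_i$. Let $\widehat\theta$ be a $v_i$ minimizing $\max_k|t_{ik}|$.

**Convex TCA**, for $\kappa>2/3$. Truncate the leading eigenvector of $\widehat H$ to its $s$ largest absolute entries and normalize it, obtaining $\bar\theta$. Let $J$ index the $\lceil2s/3\rceil$ largest absolute entries of $\widehat R'\bar\theta$. Return the normalization of a solution of
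$$\min\|v_{J^c}\|_1\quad\text{subject to}\quad\langle v,\bar\theta\rangle=1,\quad\|v\|_1\le2\sqrt s,\quad\|\widehat\Gamma v\|_\infty\le40\varepsilon/\sqrt s.\tag{3.2}$$

Neither estimator uses $g$. Convex TCA needs only one semidefinite program and one linear program.

## 4 Theoretical Properties

### 4.1 Counting Sparse Eigenvectors

The following result is deterministic and assumes no eigengap.

**Theorem 4.1.** *Let $1/2<\kappa<1$ and $N=L+1$. There are $\rho,K>0$, depending only on $\kappa$, with the following property. Let $\Sigma$ be a correlation matrix with $\kappa s\le\lambda\le s$. Let $v_1,\dots,v_N\in\mathcal S$ have pairwise distances $D(v_i,v_k)\le\rho$, and let $T$ be the union of their supports. If $\|(\Gamma v_i)_T\|\le r$ for every $i$, then $D(v_i,v_k)\le Kr$ for some $i\ne k$.*

The proof finds a few coordinates that determine all linear combinations of the $v_i$. By counting, two of the vectors must be nearly proportional on these coordinates.

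*Proof.* We may assume $r>0$. Since $N>\kappa/(2\kappa-1)$, we have $N/\kappa<2N-1$. Fix $\eta\in(0,1)$ such that
$$N(1+\eta)^3/\kappa<(1-\eta)(2N-1).\tag{4.1}$$
Define
$$c_1=\sqrt\eta\,(\kappa/N)^{N/2}(2\sqrt N)^{-N},\quad C_1=2+\frac{2\sqrt N}{c_1},\quad\rho=\frac1{4C_1},\quad\sigma=\frac{\sqrt N\,r}{\eta}.$$
We will find a pair at distance at most $4C_1\sigma$. This is trivial if $\sigma\ge\rho$, so assume $\sigma<\rho$. Choose signs so that $\|v_i-v_1\|\le\sqrt2\rho$.

*Step 1: a subspace with small coordinates.* Let $V\in\mathbb R^{T\times N}$ have columns $v_i$, and let $W=\Sigma_{TT}V/\lambda$ have columns $w_i$. Then $\|w_i-v_i\|\le r$. By (2.2), every $y\in\mathbb R^N$ satisfies
$$\sqrt\lambda\,\|Wy\|_\infty\le\|Vy\|\le\|Wy\|+\eta\sigma\|y\|.\tag{4.2}$$

Let $U\in\mathbb R^{T\times p}$ contain the left singular vectors of $W$ whose singular values exceed $\sigma$. Let $Q$ project onto the corresponding right singular vectors. We have $1\le p\le N$, because $\|w_1\|\ge1-r>\sigma$.

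A unit vector in the range of $U$ equals $Wy$ for some $\|y\|\le1/\sigma$. Thus (4.2) shows that every row $U_j$ of $U$ satisfies
$$\|U_j\|\le(1+\eta)/\sqrt\lambda.\tag{4.3}$$

Put $J_i=\{j\in T:\sqrt\lambda|w_{ij}|>\sigma\}$. At most $r^2\lambda/\sigma^2\le\eta s$ of its elements lie outside $\mathrm{supp}(v_i)$. Hence $|J_i|\le(1+\eta)s$.

*Step 2: choosing coordinates.* Draw a $p$-element set $B\subset T$ with probability $\det(U_B)^2$, where $U_B$ consists of the rows in $B$. By Cauchy–Binet these probabilities sum to one, and
$$\mathbb P(j\notin B)=\det(I-U_j^TU_j)=1-\|U_j\|^2.$$
By (4.3), it follows that $\mathbb E\sum_i|B\cap J_i|\le N(1+\eta)^3/\kappa$.

There are at most $(Ns)^p$ possible sets. So $\det(U_B)^2\ge\eta(Ns)^{-p}$ with probability at least $1-\eta$. By (4.1), we can fix a set $B$ satisfying both this determinant bound and
$$\sum_{i=1}^N|B\cap J_i|\le2N-2.\tag{4.4}$$

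*Step 3: these coordinates determine every combination.* The matrix $\sqrt\lambda U_B$ has absolute determinant at least $\sqrt\eta(\kappa/N)^{N/2}$ and operator norm at most $2\sqrt N$. Its smallest singular value is therefore at least $c_1$.

We have $\|W(I-Q)y\|\le\sigma\|y\|$, so (4.2) gives $\sqrt\lambda\|W(I-Q)y\|_\infty\le2\sigma\|y\|$. Since $WQy$ lies in the range of $U$,
$$c_1\|WQy\|\le\sqrt N\big(\sqrt\lambda\,\|(Wy)_B\|_\infty+2\sigma\|y\|\big).$$
Also $\|Vy\|\le\|WQy\|+2\sigma\|y\|$. Together these give
$$\|Vy\|\le C_1\big(\sqrt\lambda\,\|(Wy)_B\|_\infty+\sigma\|y\|\big).\tag{4.5}$$

*Step 4: finding the pair.* Applied to $v_1$, (4.5) gives $j\in B$ with $\sqrt\lambda|w_{1j}|\ge4\rho-\sigma$. By the first inequality in (4.2), every $i$ has
$$\sqrt\lambda|w_{ij}|\ge4\rho-\sigma-\sqrt2\rho>\sigma.$$
Thus $j$ belongs to every $J_i$. By (4.4), two distinct indices satisfy $B\cap J_i=B\cap J_k=\{j\}$.

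Order them so that $t=w_{ij}/w_{kj}$ has $|t|\le1$. The vector $\sqrt\lambda(w_i-tw_k)$ vanishes at $j$ and is bounded by $2\sigma$ on the rest of $B$. By (4.5),
$$D(v_i,v_k)\le\|v_i-tv_k\|\le4C_1\sigma.\qquad\square$$

**Remark 4.1.** Consider a nonempty compact subset of $\mathcal S$ within distance $\rho/2$ of $\theta$. Suppose its members satisfy $\|(\Gamma v)_T\|\le r$ whenever $|T|\le Ns$. Then $L$ points chosen by the farthest-point rule cover it at radius $Kr$. Otherwise these points and an uncovered point would be pairwise more than $Kr$ apart.

### 4.2 Upper Bounds

**Theorem 4.2.** *Assume (A) and (B). For every distribution in $\mathcal M_d(s,\kappa,g)$, each of the following holds with probability at least $1-\delta$.*

*(i) If $\kappa>1/2$, List TCA satisfies $\min_{i\le L}D(v_i,\theta)\le C\varepsilon$ and $D(\widehat\theta,\theta)\le C(\varepsilon+\nu/g)$.*

*(ii) The error of TCA is at most $C\varepsilon/g$. It is at most $C(\varepsilon/\sqrt g+\nu/g)$ if $\kappa>1/2$, and at most $C\varepsilon$ if $\kappa>2/3$.*

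*(iii) If $\kappa>2/3$, the error of Convex TCA is at most $C\varepsilon$.*

*Proof.* We work on $\mathcal E$. The objective defining $\widehat\lambda$ is at most $\langle\Sigma,H\rangle\le\lambda$. At $H=\theta\theta^T$ it is at least $\lambda-2s\varepsilon$. For $\kappa>1/2$ we thus have $\lambda\ge s/2$, $\widehat\lambda\ge s/4$, and
$$\|\widehat\Gamma-\Gamma\|_{\max}\le\frac\varepsilon\lambda+\frac{2s\varepsilon}{\lambda\widehat\lambda}\le\frac{20\varepsilon}s.\tag{4.6}$$

*(i) The list.* By (4.6), $\theta\in\mathcal F$, and every $v\in\mathcal F$ has $\|\Gamma v\|_\infty\le40\varepsilon/\sqrt s$. By (3.1), $D(v,\theta)^2\le40\varepsilon/g$. We may therefore assume $D(v,\theta)\le\min(\rho/2,1/30)$ on $\mathcal F$. Remark 4.1 with $r=40\sqrt N\varepsilon$ proves the first claim.

*The linear programs.* Fix $i,k$, and write $u=u_{ik}$ and $\mu=1/(30\sqrt s)$. Let $z^0$ minimize
$$\tfrac12z^T(\Gamma+\theta\theta^T)z-\langle u,z\rangle+\mu\|z\|_1.$$
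Then $(\Gamma+\theta\theta^T)z^0=u-\mu\xi$ for some $\xi$ with $\|\xi\|_\infty\le1$ and $\langle\xi,z^0\rangle=\|z^0\|_1$. Since $\Gamma+\theta\theta^T\succeq gI$,
$$g\|z^0\|^2+\mu\|z^0\|_1\le\|z^0\|.$$
So $\|z^0\|\le1/g$ and $\|z^0\|_1\le30\sqrt s/g$.

Put $z=z^0-\theta\langle z^0,v_i\rangle/\langle\theta,v_i\rangle$. Then $z\perp v_i$, $\|z\|_1\le32\sqrt s/g$, and $\Gamma z=(I-\theta\theta^T)(u-\mu\xi)$. Because $u\perp v_i$, we have $|\langle\theta,u\rangle|\le1/30$. Hence
$$\|\Gamma z-u\|_\infty\le\mu+\sqrt{2/s}\,(1/30+\mu\sqrt s)\le4\mu.$$
By (4.6) and (B), $\widehat\Gamma-\Gamma$ maps every vector of $\ell_1$ norm at most $32\sqrt s/g$ to one of $\ell_\infty$ norm at most $\mu$. So $z$ is feasible in Step 2 of List TCA, and the solution satisfies
$$\|z_{ik}\|_1\le32\sqrt s/g,\qquad\|\Gamma z_{ik}-u_{ik}\|_\infty\le1/(5\sqrt s).\tag{4.7}$$

*The selection.* Put $Z=\max_{i,k}|z_{ik}^T(\widehat R''-\Sigma)v_i|/\lambda$. Apply (2.3) conditionally on the first half of the sample. Outside an event of probability $\delta/2$, this and (4.7) give $Z\le C\nu/g$.

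Write $\theta=\alpha_iv_i+h_i$ with $h_i\perp v_i$. Then $1/2\le|\alpha_i|\le1$, the vector $h_i$ is $2s$-sparse, and $D_i:=\|h_i\|=D(v_i,\theta)$. From $\Gamma\theta=0$ and $z_{ik}\perp v_i$ we get
$$\alpha_iz_{ik}^T\Sigma v_i/\lambda=z_{ik}^T\Gamma h_i.$$
By (4.7),
$$|\alpha_it_{ik}/\lambda-\langle u_{ik},h_i\rangle|\le D_i/3+Z.\tag{4.8}$$

Take $k$ with $D_k\le C\varepsilon$, and let $i$ be the selected index. The selection rule and (4.8) give
$$|t_{ik}|/\lambda\le\max_{k'}|t_{kk'}|/\lambda\le3D_k+2Z.$$
On the other hand, $h_i$ is within $\sqrt2D_k$ of the span of $u_{ik}$, so $|\langle u_{ik},h_i\rangle|\ge D_i-\sqrt2D_k$. Using (4.8) again yields $D_i\le C(D_k+Z)$, which proves (i).

*(ii)* Put $E=\widehat R-\Sigma$ and $\widetilde r=(\widetilde\theta^T\Gamma\widetilde\theta)^{1/2}$. Optimality and (2.1) give
$$\lambda\widetilde r^{\,2}\le\langle E,\widetilde\theta\widetilde\theta^T-\theta\theta^T\rangle\le2s\varepsilon D(\widetilde\theta,\theta).\tag{4.9}$$
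With (3.1), this recovers the bound $D(\widetilde\theta,\theta)\le C\varepsilon/g$ of [8]. In particular $D(\widetilde\theta,\theta)\le\rho/2$ when $\kappa>1/2$. Note also that $\|\Gamma v\|^2\le v^T\Gamma v$ for every $v$.

If $\kappa>2/3$, then $L=1$. Theorem 4.1 applied to $\theta,\widetilde\theta$ gives $D(\widetilde\theta,\theta)\le K\widetilde r$. Then (4.9) gives $D(\widetilde\theta,\theta)\le C\varepsilon$.

For general $\kappa>1/2$, put $r_m=2^m(\varepsilon+\nu/\sqrt g)$. By Remark 4.1, the nonrandom set
$$\{v\in\mathcal S:v^T\Gamma v\le r_m^2,\ D(v,\theta)\le\rho/2\}$$
is covered at radius $Kr_m$ by $L$ of its points. Each such point $w$ has $D(w,\theta)\le r_m/\sqrt g$. Apply (2.3) with $y=\log(2L/\delta)+m$. Outside an event of probability $\delta/2$, all these points, for all $m\ge1$, satisfy
$$|\langle E,ww^T-\theta\theta^T\rangle|\le Csr_m\nu\sqrt{m/g}.$$

Suppose $r_{m-1}<\widetilde r\le r_m$. Inserting the nearest covering point into (4.9) gives
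$$r_m^2\le Cr_m\big(\varepsilon+\nu\sqrt{m/g}\big).$$
Hence $2^m\le C\sqrt m$, so $m\le C$. Therefore $\widetilde r\le Cr_0$, and (3.1) completes the proof of (ii).

*(iii)* Theorem 3.1 of [16] states that $\|\widehat R'-\Sigma\|_{\max}\le\varepsilon$ implies $\|\widehat H-\theta\theta^T\|_F\le4s\varepsilon/(\lambda_1-\lambda_2)$. Taking the leading eigenvector, truncating and normalizing each cost a constant factor. So $\|\bar\theta-\theta\|\le C\varepsilon/g$ for a suitable sign of $\theta$.

The $s$ numbers $\lambda\theta_j^2$, $j\in\Theta$, are at most $1$ and sum to at least $\kappa s$. Therefore at least $2s/3$ of them are at least $\kappa-2/3$. By (2.4) and (B), the corresponding entries of $\widehat R'\bar\theta$ exceed in absolute value every entry outside $\Theta$. Thus $J\subset\Theta$.

The vector $\theta^*=\theta/\langle\theta,\bar\theta\rangle$ is feasible in (3.2). Let $v$ be a solution and put $h=v-\theta^*$. Then
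$$h\perp\bar\theta,\qquad\|\Gamma h\|_\infty\le80\varepsilon/\sqrt s,\qquad\|h_{\Theta^c}\|_1\le\|h_{\Theta\setminus J}\|_1\le\tfrac s3\|h\|_\infty.$$

Write $h=\Gamma h+\langle\theta,h\rangle\theta+(\Sigma-\lambda\theta\theta^T)h/\lambda$. The argument for (2.2), applied to $\Sigma-\lambda\theta\theta^T\succeq0$, gives
$$\sqrt\lambda|h_j|\le(1-\lambda\theta_j^2)^{1/2}\|h\|+e,\qquad e:=80\varepsilon+C(\varepsilon/g)\|h\|.$$
It follows that
$$\|h_\Theta\|\le\sqrt{1/\kappa-1}\,\|h\|+Ce,\qquad\|h_{\Theta^c}\|\le\sqrt{s/3}\,\|h\|_\infty\le\frac{\|h\|+e}{\sqrt{3\kappa}}.$$
Consequently $\|h\|\le\sqrt{4/(3\kappa)-1}\,\|h\|+Ce$. The square root is below $1$ because $\kappa>2/3$. By (B), $\|h\|\le C\varepsilon$. Since $\|v\|\ge1$, this proves (iii). $\square$

### 4.3 Least Favorable Correlation Matrices

All our examples are Gaussian, and we assume (A). Put $a=\lceil\kappa s\rceil$ and $b=s-a$. For an integer $N$ specified below, take disjoint blocks $I_0,\dots,I_N$ of sizes $n_0=a$ and $n_1=\dots=n_N=b$. Let $e_k$ be the normalized indicator of $I_k$, and let $\Pi_k$ project onto the coordinates in $I_k$. The $i$th hypothesis will have support $I_0\cup I_i$.

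Let $G=\gamma I+\gamma'\mathbf 1\mathbf 1^T/N\in\mathbb R^{N\times N}$. For a constant $\eta\in(0,1/2]$, we require
$$\gamma\ge gs/a,\quad\gamma'\ge0,\quad\gamma+\gamma'\le1-\eta,\quad a(1-\gamma-\gamma'/N)\le\min_{k\ge1}n_k.\tag{4.10}$$
Let $\iota_i$ be the $i$th coordinate vector of $\mathbb R^N$, and let $0<\phi\le\sqrt{\eta/2}$. Define
$$A_i=(-\phi\iota_i,\ I)\in\mathbb R^{N\times(N+1)},\qquad M_i=a(I-A_i^TGA_i).$$
We index $M_i$ by $0,\dots,N$. Its diagonal does not depend on $i$. Put $\beta_k=(n_k-(M_i)_{kk})/(n_k-1)\in[0,2]$ and
$$\Sigma_i=\sum_{k,l=0}^N(M_i)_{kl}e_ke_l^T+\sum_{k=0}^N\beta_k(\Pi_k-e_ke_k^T)+\Big(I-\sum_{k=0}^N\Pi_k\Big).$$

**Proposition 4.1.** *Each $N(0,\Sigma_i)$ belongs to $\mathcal M_d(s,\kappa,g)$ and has leading eigenvector $\theta^{(i)}=(e_0+\phi e_i)/\sqrt{1+\phi^2}$. Its nonzero entries are at least $\phi/\sqrt{2s}$. For $i\ne k$,*
$$D(\theta^{(i)},\theta^{(k)})\ge\phi,\qquad\mathrm{KL}\big(N(0,\Sigma_i)\,\|\,N(0,\Sigma_k)\big)\le8\gamma^2\phi^2/\eta^2.$$

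*Proof.* The choice of $\beta_k$ makes the diagonal equal to one. The kernel of $A_i$ is spanned by $(1,\phi\iota_i)$, and $A_iA_i^T=I+\phi^2\iota_i\iota_i^T$. So the nonzero eigenvalues of $A_i^TGA_i$ lie in $[\gamma,1-\eta/2]$.

Thus $M_i\succeq(a\eta/2)I$ and $\Sigma_i\succeq0$. Moreover $\lambda_1=a$ and $\lambda_2\le\max\{a(1-\gamma),2\}\le a-gs$. The claims about the eigenvectors follow from their formula, since $\langle\theta^{(i)},\theta^{(k)}\rangle=1/(1+\phi^2)$.

The component of an observation orthogonal to $e_0,\dots,e_N$ is independent of the rest, and its law does not depend on $i$. It therefore suffices to compare $N(0,M_i)$ with $N(0,M_k)$. These matrices differ only in row and column $0$, by the vector $a\gamma\phi(\iota_i-\iota_k)$. The sum of the two divergences is
$$\tfrac12\mathrm{Tr}\big[M_k^{-1}(M_i-M_k)M_i^{-1}(M_i-M_k)\big]\le\frac{4a^2\gamma^2\phi^2}{2(a\eta/2)^2}.\qquad\square$$

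We use three choices of parameters and one separate family.

**[Scheme 1]** For $\kappa<1/2$, take $N=\lfloor d/s\rfloor$, $\gamma=gs/a$, $\gamma'=0$ and $\eta=1/2$. Condition (4.10) holds because $a\le b$.

**[Scheme 2]** For any $\kappa$, take $N=\lfloor d/s\rfloor$, $\eta=(1-\kappa)/2$, $\gamma=1-\eta$ and $\gamma'=0$. Condition (4.10) holds because $a\eta\le b$.

**[Scheme 3]** For $1/2<\kappa<N/(2N-1)$, take $\gamma=gs/a$ and $\gamma'=1-\eta-\gamma$. The restriction on $\kappa$ says that $\kappa(1-1/N)<1-\kappa$. We can therefore choose $\eta>0$ with
$$\kappa\big(1-(1-\eta)/N\big)\le1-\kappa-2\eta.$$
Then (4.10) holds. It still holds if one of $I_1,\dots,I_N$ is shortened by $\lceil\eta s\rceil$ coordinates. Setting $\gamma=0$ instead gives one matrix with $N$ distinct, arbitrarily close sparse leading eigenvectors. So the count in Theorem 4.1 is sharp whenever $\kappa/(2\kappa-1)$ is not an integer.

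**[Scheme 4]** Take $N=\lfloor d/s\rfloor$ independent blocks of size $s$, with any remaining variables independent. Each block consists of $s_1=\lfloor s/2\rfloor$ copies of one standard normal variable and $s_2=s-s_1$ copies of another. If these two variables have correlation $\varrho$, the leading eigenvalue of the block is
$$\Lambda(\varrho)=s/2+\sqrt{(s_1-s_2)^2/4+s_1s_2\varrho^2}.$$
On $[1/2,1]$ we have $\Lambda(\varrho)\ge s(1+\varrho)/2$ and $\Lambda'\ge s/3$.

Under hypothesis $i$, block $i$ has $\varrho=(1+\kappa)/2$ and all other blocks have $\varrho=(1+\kappa)/2-3g$. These distributions belong to the model and have orthogonal leading eigenvectors. By the trace formula above, their pairwise divergences are at most $Cg^2$.

### 4.4 Minimax Rates

Define
$$\psi_\ell=\begin{cases}\varepsilon/g,&0<\kappa<\frac12,\\[2pt]\varepsilon+\nu/g,&\frac12<\kappa<\frac{\ell+1}{2\ell+1},\\[2pt]\varepsilon,&\frac{\ell+1}{2\ell+1}<\kappa<1.\end{cases}$$

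**Theorem 4.3.** *Assume (A), and let $1\le\ell\le d^{1/4}$.*

*(i) If $n\le c_0g^{-2}\log d$, then $r_\ell^*\ge1/2$.*

*(ii) If (B) holds and $\kappa\notin\{\frac12,\frac{\ell+1}{2\ell+1}\}$, then $r_\ell^*\asymp\psi_\ell$.*

*Both statements remain true when the model is restricted to Gaussian distributions.*

*Proof.* We have $\ell\ge L$ exactly when $\kappa>(\ell+1)/(2\ell+1)$. The upper bounds therefore follow from Theorem 4.2.

For the lower bounds, let $P_i$ be the law of the sample under hypothesis $i$ of a scheme. Let $\mathcal K$ be the largest divergence between two such laws. Let $B_i$ be the event that no returned vector is at distance less than $\phi/2$ from $\theta^{(i)}$, taking $\phi=1$ in Scheme 4. By separation, at most $\ell$ of the events $B_i^c$ can occur together. It suffices to find $i$ with $P_i(B_i)>\delta$. We use the data-processing bound
$$\mathrm{KL}(P\|Q)\ge P(B)\log(1/Q(B))-\log2.\tag{4.11}$$

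In Schemes 1, 2 and 4, $N\ge\sqrt d/2$. So some $i$ has $P_1(B_i^c)\le2d^{-1/4}$. By (4.11),
$$P_i(B_i^c)\le\frac{\mathcal K+\log2}{\log(d^{1/4}/2)}\le\frac12$$
provided that $\mathcal K\le(\log d)/16$. This condition holds in three cases:

- Scheme 4 with $n\le c_0g^{-2}\log d$, which proves (i).
- Scheme 1 with $\phi=c\varepsilon/g$, which gives $r_\ell^*\ge c\varepsilon/g$ for $\kappa<1/2$.
- Scheme 2 with $\phi=c\varepsilon$, which gives $r_\ell^*\ge c\varepsilon$ for every $\kappa$.

In the middle phase, use Scheme 3 with $N=\ell+1$. This $N$ is bounded in terms of $\kappa$. At least one $B_i$ always occurs, so some $i$ has $P_1(B_i)\ge1/N$. Choose $\phi=c\nu/g$ with $c$ so small that $\mathcal K\le\log(1/\delta)/(3N)$. For $\delta\le4^{-N}$, (4.11) gives
$$\log(1/P_i(B_i))\le N(\mathcal K+\log2)<\log(1/\delta).$$
Hence $r_\ell^*\ge c\nu/g$. $\square$

At $\delta=d^{-5/2}$ we have $\nu\asymp\varepsilon$. Since the models are nested in $\kappa$, the rate in (1.1) is then optimal for every $\kappa<2/3$.

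**Corollary 4.1 (Feature Selection).** *Assume the conditions of Theorem 4.3(ii), and restrict the model by $\min_{j\in\Theta}|\theta_j|\ge\beta$. If $\beta\ge C\psi_\ell/\sqrt s$, some procedure returns $\ell$ sets, one of which equals $\Theta$ with probability at least $1-\delta$ throughout the restricted model. If $\beta\le c\psi_\ell/\sqrt s$, no procedure does so.*

*Proof.* TCA or List TCA returns at most $\ell$ vectors in $\mathcal S$, one of which is within $C\psi_\ell$ of $\pm\theta$. For each returned $v$, select the $s$ largest absolute entries of $\widehat Rv$. By (2.4), the accurate vector yields $\Theta$.

For the converse, the hypotheses in Proposition 4.1 have distinct supports and nonzero entries at least $\phi/\sqrt{2s}$. Repeat the preceding proof with $B_i$ the event that the $i$th support is not returned. $\square$

## 5 An Example Where TCA Is Suboptimal

Theorems 4.2 and 4.3 show that TCA is minimax rate-optimal for $\kappa<1/2$ and $\kappa>2/3$. In between, its extra term $\varepsilon/\sqrt g$ is unavoidable. TCA can move to a sparser approximate eigenvector and spend the freed coordinates on noise.

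**Theorem 5.1.** *Assume (A), (B) and $1/2<\kappa<2/3$. The radius of TCA is of order $\varepsilon/\sqrt g+\nu/g$.*

For fixed $\delta$ and $g=(\log d)^{-1/2}$, this exceeds $r_1^*$ by a factor of order $(\log d)^{1/4}$.

*Proof.* The upper bound and the lower bound $c\nu/g$ are already proved. If $g\log d<1$, then $\varepsilon/\sqrt g\le C\nu/g$ and we are done. So assume $g\log d\ge1$.

Use $\Sigma_1$ from Scheme 3 with $N=2$, shortening $I_2$ by $q=\lceil\eta s\rceil$ coordinates. The proof of Proposition 4.1 shows that this distribution still belongs to the model. Set $\phi=c_1\varepsilon/\sqrt g$, where $c_1\le1$ will be chosen last. No other constant below depends on $c_1$. We have
$$g\phi^2+\phi/\sqrt n+\varepsilon\phi^2\le Cc_1\varepsilon^2.\tag{5.1}$$
The vector $v'=(e_0+\phi e_2)/\sqrt{1+\phi^2}$ has $s-q$ nonzero entries and satisfies $v'^T\Gamma v'\le2\gamma\phi^2\le4g\phi^2$.

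Put $S=I_0\cup I_1\cup I_2$, $E=\widehat R-\Sigma_1$ and $\zeta=E\theta/\lambda$. We claim that, with probability at least $1/2$, the event $\mathcal E$ holds, $\|\zeta_S\|\le C/\sqrt n$, and some $J\subset S^c$ satisfies
$$|J|=q,\qquad\zeta_j\ge2t/\sqrt q\quad(j\in J),\qquad t=c_2\varepsilon,\tag{5.2}$$
for a constant $c_2>0$.

By (2.3), $\mathbb E\|\zeta_S\|^2\le C/n$. So the bound on $\zeta_S$ holds with probability at least $0.9$.

To prove (5.2), fix $k_0\in I_0$. The statistics $\widehat\tau_{jk_0}$, $j\notin S$, are independent and have Kendall's null distribution. Expressed through sequential ranks, $\binom n2\widehat\tau_{jk_0}$ is a sum of independent variables, the $i$th uniform on $\{1-i,3-i,\dots,i-1\}$.

Split the indices $i>n/2$ into $m=\lfloor c_3\log d\rfloor$ nearly equal groups. By symmetry and the Paley–Zygmund inequality, each group sum exceeds $cn\sqrt{n/m}$ with probability bounded below by an absolute constant. The remaining sum is nonnegative with probability at least $1/2$. For small $c_3$, this gives $\mathbb P(\widehat\tau_{jk_0}\ge c\varepsilon)\ge d^{-1/4}$. Since $|S^c|\ge d/2$ and $q\le\sqrt d$, at least $q$ indices have this property with probability at least $0.9$.

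Variables in $I_0$ have correlation $1-\beta_0\ge1-2\phi^2$, so their discordance probability is at most $C\phi$. For $j\notin S$ and $k\in I_0$, the U-statistic $\widehat\tau_{jk}-\widehat\tau_{jk_0}$ thus has a bounded, centered kernel of variance at most $C\phi$. Bernstein's inequality extends to U-statistics by the averaging argument of [10]. With probability at least $0.9$, it bounds all these differences by $C(\sqrt\phi+\varepsilon)\varepsilon$. On $\mathcal E$, the block $I_1$ contributes at most $C\phi\varepsilon/\sqrt s$ to $\zeta_j$. Since $\phi$ and $\varepsilon$ are small by (B), the claim follows.

We work on the claimed event. For $v\in\mathcal S$ and $h=v-\theta$, the centered TCA objective is
$$F(v):=\frac{v^T\widehat Rv-\theta^T\widehat R\theta}{\lambda}=-h^T\Gamma h+2\langle h,\zeta\rangle+\frac{h^TEh}\lambda.$$
The last term is at most $C\varepsilon\|h\|^2$ in absolute value.

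For $v=\sqrt{1-t^2}\,v'+t\mathbf 1_J/\sqrt q\in\mathcal S$, we have $h^T\Gamma h\le4g\phi^2+t^2$ and $\|h_S\|\le C(\phi+t^2)$. By (5.1) and (5.2),
$$F(v)\ge2t^2-Cc_1\varepsilon^2.\tag{5.3}$$

Now take any $v\in\mathcal S$ with $\|v-\theta\|\le c_1\phi$. Every nonzero entry of $\theta$ is at least $\phi/\sqrt{2s}$. So $v$ omits at most $2c_1^2s$ coordinates of $\Theta$, and it has at most that many nonzero entries outside $S$. The matrix $\Gamma$ is block diagonal with $\Gamma_{S^cS^c}\succeq I/2$, and $\|\zeta\|_\infty\le C\varepsilon/\sqrt s$. Hence, by (5.1),
$$F(v)\le-\tfrac12\|h_{S^c}\|^2+Cc_1\varepsilon\|h_{S^c}\|+Cc_1\varepsilon^2\le Cc_1\varepsilon^2.$$

For small $c_1$, this is less than the right side of (5.3). No maximizer is therefore within $c_1\phi$ of $\pm\theta$. Thus $D(\widetilde\theta,\theta)\ge c\varepsilon/\sqrt g$ with probability at least $1/2>\delta$. $\square$

## References

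[1] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, and A. Rudra. Sparse approximation, list decoding, and uncertainty principles. arXiv preprint, 2014.

[2] R. F. Barber and M. Kolar. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 46, 2018.

[3] T. T. Cai, Z. Ma, and Y. Wu. Sparse PCA: Optimal rates and adaptive estimation. *Annals of Statistics*, 41, 2013.

[4] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 49, 2007.

[5] D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 100, 2003.

[6] S. Gao and Z. Ma. Sparse GCA and thresholded gradient descent. arXiv:2107.00371, 2021.

[7] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

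[8] F. Han and H. Liu. Transelliptical component analysis. *Advances in Neural Information Processing Systems*, 25, 2012.

[9] F. Han and H. Liu. Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli*, 23, 2017.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[11] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2014.

[12] R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 2003.

[13] R. Mitra and C.-H. Zhang. Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195, 2014.

[14] M. Plotkin. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6, 1960.

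[15] N. Vaswani and W. Lu. Modified-CS: Modifying compressive sensing for problems with partially known support. *IEEE Transactions on Signal Processing*, 58, 2010.

[16] V. Q. Vu, J. Cho, J. Lei, and K. Rohe. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. *Advances in Neural Information Processing Systems*, 26, 2013.

[17] V. Q. Vu and J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*, 2012.

[18] Z. Wang, H. Lu, and H. Liu. Nonconvex statistical optimization: Minimax-optimal sparse PCA in polynomial time. arXiv:1408.5352, 2014.

[19] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76, 2014.
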